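\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{On Random Sampling and the Robustness of the\\ Receding-Horizon Method for Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic Receding Horizon Control (RHC) when the plant differs slightly from the model. For waves, the outcome depends on how the sampling times are chosen. Consider a conservative system with a Weyl law, bounded control and observation operators, a standard terminal cost, and a stabilizing finite-horizon feedback. Under fast periodic sampling, suitable arbitrarily small relative errors in the eigenfrequencies make the closed loop exponentially unstable. As the period tends to zero, the growth rate is at least $0.2172\ldots$ times the nominal decay rate, and this constant is optimal. Our main result is that a sufficiently fast Poisson clock removes the instability for the wave equation on a closed manifold, with smooth and possibly disjointly supported control and observation weights. The undamped plant is stabilized in mean square and almost surely, for a family of small errors which contains the destabilizing ones and the constant errors in the wave speed. Under geometric control conditions, and for data with one extra derivative, the distance to the infinite-horizon solution is exponentially small in the horizon, up to a term proportional to the model error. Small space-dependent speed errors are covered if the plant has an arbitrarily weak damping. The thresholds on the clock rate and on the error may depend on the horizon and on the damping.
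\end{abstract}

\noindent\textbf{Key words.} Receding horizon control, model predictive control, wave equation, robustness, random sampling, Riccati equation.

\smallskip
\noindent\textbf{AMS subject classifications.} 49N10, 93B45, 93C57, 93D09, 35L05.

\section{Introduction}

\subsection{Context}

This article deals with the Receding Horizon Control (RHC) method built on the problem
\begin{equation}\label{LQ}\tag{$LQ_T$}
\begin{cases}
\displaystyle \inf_{u\in L^2(0,T;U)}\ \frac12\int_0^T \big(\|Cy(t)\|^2+\|u(t)\|^2\big)\dd t+\frac12\langle Qy(T),y(T)\rangle,\\[0.8em]
\text{subject to: } \dot y=Ay+Bu,\quad y(0)=y_0 .
\end{cases}
\end{equation}
The operator $A$ is skew-adjoint on a Hilbert space $Y$, and $B$, $C$, $Q$ are bounded. At each sampling time, the state of the plant is measured and \eqref{LQ} is solved from that state. The optimal control is then applied until the next sampling time.

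For parabolic systems and a sufficiently large sampling period $\tau$, Breiten and Pfeiffer \cite{BP} proved that the method reproduces the long-horizon solution up to an error of order $e^{-2\lambda T+\lambda\tau}$, where $\lambda$ is a decay rate of the optimal closed loop. Their basic terminal cost is given by the multiplier of the static problem. It corresponds to $Q=0$ once the static solution has been subtracted, and we work with the resulting homogeneous problem. They motivate RHC in part by its use as a feedback, and they propose the wave equation as a subject of further study. Taken together, these two points raise the following question: \emph{does RHC work as a feedback for waves, that is, when the plant is not exactly the model?}

For an exact model, stabilization of waves by RHC is established in \cite{AK}, and exponential turnpike estimates are given in \cite{PZ,GSS}. In finite dimension, unconstrained RHC based on a linear model tolerates small model errors, and their effect can be reduced by shortening the sampling period \cite{VZ}. The classical examples of nonrobust RHC \cite{GMTT} involve nonlinear dynamics and constraints.

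For waves, we find that the answer depends on the clock. The reason can be seen on a single mode whose true frequency exceeds the predicted one by $\delta$. At time $s$ after a measurement, the control is out of phase by $\delta s$. For fast sampling, its damping effect is therefore multiplied by the time average of $\cos(\delta s)$, which equals
\begin{equation}\label{heur}
\frac{\sin(\delta\tau)}{\delta\tau}\ \text{ for a period $\tau$},\qquad\qquad
\frac{\nu^2}{\nu^2+\delta^2}\ \text{ for a Poisson clock of rate $\nu$}.
\end{equation}
A relative speed error $\eps$ gives $\delta=\eps\omega$ at frequency $\omega$, so $\delta$ is unbounded however small $\eps$ is. The second factor in \eqref{heur} is always positive. The first one has the negative minimum $-\kappa$, where
\[
\kappa:=\max_{s>0}\Big(-\frac{\sin s}{s}\Big)=0.2172\ldots
\]

We prove two kinds of results. The first kind shows that the usual implementation has no robustness margin. For every conservative system satisfying (A1)--(A3) below, fast periodic sampling is exponentially unstable for some arbitrarily small relative errors in the eigenfrequencies (Theorem \ref{th:per}). The growth rate does not tend to zero with the error. This covers wave, Schr\"odinger, and plate equations on bounded domains. For waves on a closed manifold with $Q=0$ and overlapping control and observation regions, the same failure occurs for every schedule using finitely many step lengths smaller than $T$ (Theorem \ref{th:fin}).

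The second kind, which is the main contribution, shows that it suffices to draw the sampling times at random. Consider the wave equation on a closed manifold, with $Q=0$ and with smooth control and observation weights satisfying geometric control conditions. For every large $T$, a sufficiently fast Poisson clock stabilizes all plants of the family \eqref{family} with small $|\eps|$ (Theorem \ref{th:main}). This family contains the plants which destabilize periodic sampling. Moreover, by Theorem \ref{th:err},
\begin{equation}\label{intro:est}
\Big(\E\int_0^\infty \|y_{RH}-\bar y\|^2+\|u_{RH}-\bar u\|^2\dd t\Big)^{1/2}
\le Me^{-2\lambda T}\|y_0\|+M_T|\eps|\,\|Ay_0\|,
\end{equation}
where $(\bar y,\bar u)$ is the infinite-horizon solution for the model. The optimal control problem is unchanged, no filter is added, and the plant has no damping. If the plant has some damping, however weak, small space-dependent speed errors are also allowed (Theorem \ref{th:var}).

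The sensitivity of hyperbolic feedback loops to small delays and speed errors is classical \cite{Dat,LRW}. A remedy based on diffusion is studied in \cite{BCH}. Periodic sampling of a stabilizing feedback can also destroy stability without any model error, see \cite{RT} and the example in \cite{BBELL}. In contrast, RHC predicts the oscillation between two samples, and it is nearly optimal when the model is exact. The idea that Poisson sampling suppresses aliasing is due to Shapiro and Silverman \cite{SS}. Model-based and receding-horizon controllers with random measurement times have been analyzed in finite dimension \cite{MA,TCG}, where the randomness is imposed on the designer. We are not aware of a published result in which it provides a robustness that periodic RHC lacks.

The difficulty in passing from \eqref{heur} to a stability theorem is that the favorable term is only of size $\delta^{-2}$ and acts only in the control region. The localized control couples the modes through terms that are a priori of size $\delta^{-1}$ or $\omega^{-1}$. We construct a Lyapunov operator in which these larger terms cancel, uniformly over all frequencies.

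Section \ref{s:os} describes the optimality system at high frequencies. Deterministic sampling is treated in Section \ref{s:det} and Poisson sampling in Section \ref{s:poi}. Estimate \eqref{intro:est} is proved in Section \ref{s:err}. Section \ref{s:var} concerns space-dependent speeds, and Section \ref{s:ex} contains an explicit example.

\subsection{Plants and sampling times}

All Hilbert spaces are complex. A plant is a pair $(A',J)$. Its state solves $\dot y=A'y+Bu$, and the controller reads $Jy$. The bounded operator $J$ converts the energy coordinates of the plant into those of the model. A schedule is a sequence of steps $\tau_n>0$, and $t_n=\tau_0+\dots+\tau_{n-1}$.

\begin{algo}[Receding-horizon method]\label{algo}
For $n=0,1,2,\dots$:
\begin{enumerate}
\item Solve \eqref{LQ} with initial state $Jy_{RH}(t_n)$, and extend the optimal control $u$ by zero after time $T$.
\item Apply $u_{RH}(t_n+s)=u(s)$ to the plant, for $0<s<\tau_n$.
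\end{enumerate}
\end{algo}

We speak of \emph{Poisson sampling} of rate $\nu$ when the $\tau_n$ are independent and exponentially distributed with mean $1/\nu$. The plant and the initial state are deterministic.

We write $A=iH$. Except in Section \ref{s:var}, the plants are indexed by $|\eps|\le\frac12$ and $\theta\ge0$:
\begin{equation}\label{family}
A'=A+D,\qquad D=if(H),\qquad f(\omega)=\frac{\eps\,\omega}{1+\theta|\omega|}.
\end{equation}
Each eigenfrequency thus has a relative error at most $|\eps|$. The case $\theta=0$ is a constant error in the wave speed. The case $\theta>0$ is a dispersion error, for which the frequency shift stays bounded. We require that $\|J-I\|\le2|\eps|$, and that $J-I$ is compact when $\theta>0$. The choice $J=I$ is allowed.

\subsection{Assumptions}

For $E\in\mathcal L(Y)$, we set $E^{(t)}=e^{-At}Ee^{At}$ and $\re E=\frac12(E+E^*)$. The operators $E$ for which $t\mapsto E^{(t)}$ is norm continuous form a unital $C^*$-algebra $\cA$. It contains $e^{At}$, and every $E$ such that $[A,E]$ is bounded. The value of \eqref{LQ} is written $\frac12\langle\Pi_Ty_0,y_0\rangle$.
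\begin{itemize}
\item[(A1)] The operator $H$ is self-adjoint with compact inverse. The number $n(\omega)$ of its eigenvalues in $[0,\omega]$ satisfies $n(\omega)\sim c_H\omega^d$ for some $c_H,d>0$.
\item[(A2)] The operators $B$ and $C$ are bounded, $Q\in\cA$, and $Q\ge0$.
\item[(A3)] The operator $A_T=A-BB^*\Pi_T$ is exponentially stable. Its decay rate is $\lambda_T=-\lim_{t\to\infty}t^{-1}\log\|e^{A_Tt}\|$.
\end{itemize}
If $(A,B)$ is stabilizable and $(A,C)$ is detectable, the algebraic Riccati equation has a unique solution $\Pi\ge0$, and $A_\pi=A-BB^*\Pi$ is exponentially stable \cite[Theorem 6.2.7]{CZ}. The equation shows that $[A,\Pi]$ is bounded. In that case (A2) and (A3) hold for $Q=\Pi$ and every $T$. They also hold for $Q=0$ and every large $T$, by \eqref{ricc} below.

The positive results concern the following case.
\begin{itemize}
\item[(W)] The model is $\partial_t^2w-\Delta w+w=bu$ on a smooth, compact, connected Riemannian manifold $\Omega$ without boundary, with $U=L^2(\Omega)$, $Q=0$, and
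\[
\|Cy\|^2=\int_\Omega q_1\big(|\nabla w|^2+|w|^2\big)+q_2|\partial_tw|^2 .
\]
The functions $b$, $q_1$, $q_2$ are smooth and real, and $q_1,q_2\ge0$.
\end{itemize}
The zero-order term removes the constant mode. We say that the \emph{geometric control conditions} hold if every geodesic meets both $\{b\ne0\}$ and $\{q_2>0\}$. They imply stabilizability and detectability \cite{RaT}. The two sets may be disjoint.

Under (W), let $\Lambda=(1-\Delta)^{1/2}$ and $y=2^{-1/2}(\partial_tw+i\Lambda w,\ \partial_tw-i\Lambda w)\in Y=L^2(\Omega)^2$. Let $\sigma$ exchange the two components. Then
\[
A=\operatorname{diag}(i\Lambda,-i\Lambda),\qquad BB^*=\tfrac12b^2(I+\sigma),\qquad C^*C=\tfrac12\tilde q_1(I-\sigma)+\tfrac12q_2(I+\sigma),
\]
where $\tilde q_1=\Lambda^{-1}(q_1-\operatorname{div}q_1\nabla)\Lambda^{-1}$. Assumptions (A1) and (A2) hold, and $\sigma A=-A\sigma$. The plant \eqref{family} is
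\[
\partial_t^2w+\Lambda'^2w=bu,\qquad \Lambda'=\Lambda+f(\Lambda),
\]
and its state is defined with $\Lambda'$ in place of $\Lambda$. The controller measures $(w,\partial_tw)$. Under (W) we therefore always take
\begin{equation}\label{J}
J=I-j+j\sigma,\qquad j=\tfrac{\eps}{2}(1+\eps+\theta\Lambda)^{-1}.
\end{equation}

We write $Y^s=H^s(\Omega)^2$ and $\|y\|_s=\|\Lambda^sy\|$. We denote by $\cO^m$ the operators that are bounded from $Y^s$ to $Y^{s-m}$ for every integer $s$. We denote by $\Psi^m\subset\cO^m$ the $2\times2$ matrices of classical pseudodifferential operators of order $m$. Derivatives and integrals of operators are taken in the strong sense. The letters $M$ and $c_0$ denote positive constants that may change from line to line. They may depend on $T$, except in Section \ref{s:err}, but never on $\eps$, $\theta$, or $\nu$.

\section{Linear optimality systems}\label{s:os}

\subsection{General case}

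The solution of \eqref{LQ} is given by $u=-B^*p$, where $\dot p=Ap-C^*Cy$ and $p(T)=Qy(T)$. We write the optimal state and costate as $e^{At}X(t)y_0$ and $e^{At}P(t)y_0$. With $R(t)=(BB^*)^{(t)}$ and $S(t)=(C^*C)^{(t)}$, we obtain
\begin{equation}\label{OS}
\dot X=-RP,\qquad \dot P=-SX,\qquad X(0)=I,\qquad P(T)=Q^{(T)}X(T),
\end{equation}
and $P(0)=\Pi_T$. Let $F=-RP$ on $[0,T]$, and $F=0$ after $T$. Then $Bu(t)=e^{At}F(t)y_0$. Algorithm \ref{algo} therefore gives $y_{RH}(t_n+t)=\Phi(t)y_{RH}(t_n)$ for $0\le t\le\tau_n$, where
\begin{equation}\label{Phi}
\Phi(t)=e^{A't}\big(I+K(t)\big),\qquad K(t)=\int_0^te^{-A's}e^{As}F(s)\dd s\ J .
\end{equation}
For $\delta\in\mathbb R$ and $\tau\le T$, we also introduce the step of the model with a detuned control:
\[
\Xi_\delta(\tau)=e^{A\tau}\big(I+K_\delta(\tau)\big),\qquad K_\delta(\tau)=\int_0^\tau e^{-i\delta t}F(t)\dd t .
\]

\begin{lemma}\label{l:alg}
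Assume (A1) and (A2). The maps $X$ and $P$ are Lipschitz in norm on $[0,T]$, with values in $\cA$. Moreover, $K_\delta(\tau)\in\cA$.
\end{lemma}

\begin{proof}
The coefficients in \eqref{OS} are bounded, so $(X,P)$ extends to a locally Lipschitz solution of the differential equations on $\mathbb R$. The pair $t\mapsto(X(t-s)^{(s)},P(t-s)^{(s)})$ solves the same equations. Since $Q\in\cA$, it satisfies the two boundary conditions up to errors that tend to zero in norm as $s\to0$. The solution of the optimality system depends boundedly on $y(0)$ and $p(T)-Qy(T)$. Hence this pair converges to $(X,P)$ in norm, which proves the first claim. The second follows from
\begin{equation}\label{Kdelta}
I+K_\delta(\tau)=e^{-i\delta\tau}X(\tau)+i\delta\int_0^\tau e^{-i\delta t}X(t)\dd t .\qedhere
\end{equation}
\end{proof}

\subsection{Case of the wave equation}

We assume (W) in this subsection. The principal symbol of a diagonal element of $\Psi^0$ is a function on two copies of the unit cosphere bundle $S^*\Omega$. We use Egorov's theorem \cite{Tay} in the following form. If $E\in\Psi^m$ is diagonal, then $t\mapsto E^{(t)}$ is smooth with values in $\Psi^m$. The principal symbol of $E^{(t)}$ is that of $E$ composed with $\varphi_t$, the geodesic flow run in opposite directions on the two copies.

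Since $e^{At}\sigma=\sigma e^{-At}$, the map $t\mapsto e^{At}Ee^{At}$ is smooth in $\Psi^m$ when $E$ is off-diagonal. We can thus write
\[
R=R_d+e^{-2At}R_o,\qquad S=S_d+e^{-2At}S_o,
\]
with smooth families in $\Psi^0$, where the index $d$ means diagonal and $o$ means off-diagonal. The principal symbols of $R_d$ and $S_d$ are $\mathsf r=\frac12b^2\circ\varphi_t$ and $\mathsf q=\frac12(q_1+q_2)\circ\varphi_t$. Along each geodesic we solve
\[
\dot{\mathsf k}=\mathsf r\mathsf k^2-\mathsf q,\quad \mathsf k(T)=0,\qquad\qquad \dot{\mathsf x}=-\mathsf r\mathsf k\mathsf x,\quad \mathsf x(0)=1 .
\]
The solutions are smooth, with $0\le\mathsf k\le\int_t^T\mathsf q$ and $\mathsf x>0$. Let $\Pi^\flat(t)$ and $X^\flat(t)$ be smooth diagonal families in $\Psi^0$ with principal symbols $\mathsf k$ and $\mathsf x$. We choose them so that $\Pi^\flat$ is self-adjoint, $\Pi^\flat(T)=0$, and $X^\flat(0)=I$.

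The next lemma is analogous to the description of the HUM operator in \cite{DL}. Its proof is an approximate version of the Riccati decoupling used in \cite{PZ,BP}.

\begin{lemma}\label{l:sym}
The operators $X(t)$ and $P(t)$ are bounded in $\cO^0$. The operators $P(t)-\Pi^\flat(t)X(t)$ and $X(t)-X^\flat(t)$ are bounded in $\cO^{-1}$.
\end{lemma}

\begin{proof}
An integration by parts gives
\begin{equation}\label{ibp}
\Big\|\int_{t'}^{t''}e^{-2At}v(t)\dd t\Big\|_{s+1}\le M\sup_t\big(\|v(t)\|_s+\|\dot v(t)\|_s\big),\qquad t',t''\in[0,T].
\end{equation}
Let $y_0\in Y$ be such that $y_0$ and $\Pi_Ty_0$ lie in $Y^s$. We view \eqref{OS} as an initial value problem. It shows that $Xy_0$ and $\dot Xy_0$ are bounded in $Y^s$ by $M(\|y_0\|_s+\|\Pi_Ty_0\|_s)$. The function $r=(P-\Pi^\flat X)y_0$ solves
\[
\dot r=\Pi^\flat R\,r+\big(\Pi^\flat R\,\Pi^\flat-S-\dot\Pi^\flat\big)Xy_0,\qquad r(T)=0 .
\]
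By the equation for $\mathsf k$, the operator in parentheses has the form $E_d+e^{-2At}E_o$, with $E_d$ smooth in $\Psi^{-1}$ and $E_o$ smooth in $\Psi^0$. We integrate the equation and apply \eqref{ibp} and Gronwall's lemma. This yields
\begin{equation}\label{rest}
\|r(t)\|_{s+1}\le M_s\big(\|y_0\|_s+\|\Pi_Ty_0\|_s\big).
\end{equation}
Take $t=0$. If $\Pi_T$ is bounded on $Y^s$, then $\Pi_T-\Pi^\flat(0)$ is bounded from $Y^s$ to $Y^{s+1}$, and hence $\Pi_T$ is bounded on $Y^{s+1}$. By induction this holds for all $s\ge0$. By self-adjointness, $\Pi_T-\Pi^\flat(0)\in\cO^{-1}$. The claims on $X$, $P$, and $P-\Pi^\flat X$ now follow from the initial value problem and \eqref{rest}. Finally,
\[
\tfrac{\mathrm d}{\mathrm dt}(X-X^\flat)=-R\,\Pi^\flat(X-X^\flat)-\big(R\,\Pi^\flat X^\flat+\dot X^\flat\big)-R(P-\Pi^\flat X).
\]
The middle term again has the form $E_d+e^{-2At}E_o$, and the same argument applies.
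\end{proof}

\begin{lemma}\label{l:F}
On $[0,T]$ we have $F=F_0+e^{-2At}F_1$, where $F_0$, $F_1$, and their first two derivatives are bounded in $\cO^0$. There is a diagonal operator $G\in\Psi^0$, with $G=G^*\ge0$, such that
\[
F_0(0)+G,\qquad F_1(0)+\sigma G,\qquad F_0(T),\qquad F_1(T)\qquad\text{belong to }\cO^{-1}.
\]
\end{lemma}

\begin{proof}
Set $P_1=\frac12A^{-1}S_oX$ and $P_0=P-e^{-2At}P_1$. The operators $P_1$ and $\dot P_1$ are bounded in $\cO^{-1}$. Since $\ddot X=-\dot RP+RSX$ is bounded in $\cO^1$, $\ddot P_1$ is bounded in $\cO^0$. We have $\dot P_0=-S_dX-e^{-2At}\dot P_1$, so $P_0$, $\dot P_0$, and $\ddot P_0$ are bounded in $\cO^0$. The decomposition holds with
\[
F_0=-R_dP_0-\big(e^{-2At}R_oe^{-2At}\big)P_1,\qquad F_1=-R_oP_0-\big(e^{2At}R_de^{-2At}\big)P_1 .
\]
The factors in parentheses are smooth in $\Psi^0$, by Egorov's theorem. Modulo $\cO^{-1}$, we have $P_0(0)=\Pi^\flat(0)$ and $P_0(T)=0$. Moreover, $R_d(0)=\frac12b^2$ and $R_o(0)=\frac12\sigma b^2$. We take $G=\frac12b\,\Pi^\flat(0)b+M\Lambda^{-1}$. Since $\mathsf k\ge0$, this operator is nonnegative for large $M$, by the sharp G\aa rding inequality \cite{Tay}.
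\end{proof}

\section{Deterministic sampling times}\label{s:det}

For a given schedule, let $\Phi_N^{\eps,\theta}=\Phi(\tau_{N-1})\cdots\Phi(\tau_0)$ be the map $y_0\mapsto y_{RH}(t_N)$ for the plant \eqref{family}.

\begin{definition}\label{d:frag}
A schedule is \emph{fragile with rate} $\gamma>0$ if there is $\delta_*>0$ such that, for every $N$:
\begin{itemize}
\item[(i)] $\|\Phi_N^{\eps,\theta}\|\ge e^{\gamma t_N}$ for all $0<|\eps|\le\frac12$, with $\theta=|\eps|/\delta_*$;
\item[(ii)] $\liminf_{\eps\to0,\,\eps\neq0}\|\Phi_N^{\eps,0}\|\ge e^{\gamma t_N}$.
\end{itemize}
\end{definition}

Let $\gamma'<\gamma$ and suppose that $t_N\to\infty$. By (i) and the uniform boundedness principle, there are plants with arbitrarily small $|\eps|$ for which $e^{-\gamma't}\|y_{RH}(t)\|$ is unbounded, for a dense $G_\delta$ set of initial states. Property (ii) says that constant speed errors produce the same amplification on any fixed time interval.

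\begin{theorem}\label{th:per}
Assume (A1)--(A3), and let $0<\gamma<\kappa\lambda_T$. There exists $\tau_*>0$ such that every periodic schedule with period $\tau\le\tau_*$ is fragile with rate $\gamma$.
\end{theorem}

\begin{theorem}\label{th:fin}
Assume (W). Suppose that the sets $\{b\ne0\}$ and $\{q_1+q_2>0\}$ are nonempty, and let $d_0$ be their distance. For every finite set $\mathcal S\subset(0,T-d_0)$, there exists $\gamma>0$ such that every schedule with steps in $\mathcal S$ is fragile with rate $\gamma$.
\end{theorem}

\begin{remark}
Theorem \ref{th:per} applies to $Q=\Pi$, for which RHC is exactly optimal on the model. A better terminal cost is therefore no remedy. The constant $\kappa$ cannot be increased, see Section \ref{s:ex}. For $\theta=0$ and a fixed $\eps$, we prove instability on the whole half-line only in the example of that section.
\end{remark}

Both proofs rely on the next lemma. Let $\omega_k\to+\infty$. We call a bounded sequence $(\psi_k)$ in $Y$ \emph{concentrated} if $\mathbf 1_{\{|H/\omega_k-1|>\eta\}}\psi_k\to0$ for every $\eta>0$. We write $\Xi_{\delta,N}=\Xi_\delta(\tau_{N-1})\cdots\Xi_\delta(\tau_0)$.

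\begin{lemma}\label{l:det}
Assume (A1) and (A2), and let all steps be at most $T$. Let $\delta_*,\gamma>0$. Suppose that for $\delta=\pm\delta_*$, for every $N$, and for every sequence $\omega_k\to+\infty$, there is a concentrated sequence of unit vectors such that $\limsup_k\|\Xi_{\delta,N}^*\psi_k\|\ge e^{\gamma t_N}$. Then the schedule is fragile with rate $\gamma$.
\end{lemma}

\begin{proof}
By the spectral theorem, a bounded sequence is concentrated if and only if $(e^{As/\omega_k}-e^{is})\psi_k\to0$ for all $s$. (For sufficiency, integrate the squared norm over $s\in[0,1]$.) For $E\in\cA$ we have $\|[e^{As/\omega_k},E]\|\to0$. Hence the elements of $\cA$ preserve concentrated sequences.

For (i), we fix the plant and take $\delta=\eps/\theta$ and $\omega_k=k$. For (ii), it suffices to consider a sequence $\eps_k\to0$ of constant sign along which $\|\Phi_N^{\eps_k,0}\|$ tends to the lower limit. We then take $\delta=\pm\delta_*$ of that sign and $\omega_k=\delta/\eps_k$. In both cases $f(\omega)\to\delta$ as $k\to\infty$ and $\omega/\omega_k\to1$. Thus $(e^{Dt}-e^{i\delta t})\psi_k\to0$ for every concentrated sequence and every $t$. Such sequences converge weakly to zero, so also $(J^*-I)\psi_k\to0$. By \eqref{Phi} and Lemma \ref{l:alg},
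\[
\Phi(\tau)^*\psi_k=\Big(I+J^*\!\int_0^\tau F(t)^*e^{Dt}\dd t\Big)e^{-D\tau}e^{-A\tau}\psi_k=e^{-i\delta\tau}\,\Xi_\delta(\tau)^*\psi_k+o(1).
\]
The right-hand side is again concentrated. Iterating $N$ times, we find that $\|\Phi_N^*\psi_k\|-\|\Xi_{\delta,N}^*\psi_k\|\to0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:per}]
We compare volume growth at high frequencies with and without detuning. The tools are a trace obtained from almost invariant projections, as in \cite{Con}, and the Fuglede--Kadison determinant \cite{FK}.

\emph{Step 1: a trace.}
Let $\omega_k\to+\infty$, and set
\[
\rho_k=\omega_k^{-1}+\sup_{\omega\ge\omega_k/2}\Big|\frac{n(\omega)}{c_H\omega^d}-1\Big| .
\]
Let $\Theta_k$ be the spectral projection of $H$ on $[\omega_k,(1+\sqrt{\rho_k})\omega_k]$. By (A1), its rank is of order $\sqrt{\rho_k}\,\omega_k^d$. For each fixed $r$, only $O(\rho_k\omega_k^d)$ eigenvalues lie within distance $r$ of the endpoints of this interval. Let $\tr_k(E)=\Tr(\Theta_kE)/\Tr\Theta_k$, and let $\tr$ be the limit of these states along a free ultrafilter. We claim that
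\begin{equation}\label{trace}
\tr(EE')=\tr(E'E)\qquad\text{for all }E\in\cA,\ E'\in\mathcal L(Y).
\end{equation}
Suppose first that $E$ only couples eigenvalues at distance at most $r$. Then $[\Theta_k,E]$ has rank $o(\Tr\Theta_k)$, and \eqref{trace} follows. Such operators are dense in $\cA$, as one sees by averaging $E^{(t)}$ against Fej\'er kernels. This proves the claim.

\emph{Step 2: a determinant inequality.}
Let $L\in\cA$ with $\|L\|<1$, and let $E_s=(e^{A\tau}(I+sL))^N$ for $0\le s\le1$. By \eqref{trace},
\[
\frac{\mathrm d}{\mathrm ds}\tr\log(E_sE_s^*)=2\re\tr\Big(E_s^{-1}\frac{\mathrm dE_s}{\mathrm ds}\Big)=2N\re\tr\big((I+sL)^{-1}L\big).
\]
We integrate over $[0,1]$ and apply Jensen's inequality. This gives
\begin{equation}\label{FK}
\limsup_k\|E_1^*\Theta_k\|^2\ge\tr(E_1E_1^*)\ge\exp\big(2N\re\tr\log(I+L)\big).
\end{equation}

\emph{Step 3: expansion for small $\tau$.}
Let $g=\tr(BB^*\Pi_T)$. This number is real, by \eqref{trace} and Lemma \ref{l:alg}. Since $\Theta_k$ commutes with $e^{At}$, the same lemma gives
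\[
\tr_kF(t)=-\tr_k\big(BB^*P(t)^{(-t)}\big)=-\tr_k(BB^*\Pi_T)+o(1)\qquad(t\to0),
\]
uniformly in $k$. We integrate against $e^{-i\delta t}$, pass to the limit in $k$, and use $\|K_\delta(\tau)\|\le M\tau$. We obtain
\begin{equation}\label{logdet}
\re\tr\log\big(I+K_\delta(\tau)\big)=-g\tau\,\frac{\sin(\delta\tau)}{\delta\tau}+o(\tau).
\end{equation}
The remainder is uniform in $\delta$ and in the sequence $(\omega_k)$.

\emph{Step 4: conclusion.}
Both $\Xi_0(\tau)$ and $e^{A_T\tau}$ equal $e^{A\tau}\big(I-\int_0^\tau R(t)\dd t\,\Pi_T\big)+o(\tau)$ in norm. Hence $\Xi_0(t/N)^N\to e^{A_Tt}$ as $N\to\infty$. With $\delta=0$, relations \eqref{FK} and \eqref{logdet} give $\|e^{A_Tt}\|\ge e^{-gt}$. Therefore $g\ge\lambda_T$.

Now let $s_*$ attain the maximum defining $\kappa$, and take $\delta=\pm s_*/\tau$. For $\tau\le\tau_*$, with $\tau_*$ independent of $(\omega_k)$, the right-hand side of \eqref{logdet} is at least $\gamma\tau$. Unit vectors in the ranges of the $\Theta_k$ form a concentrated sequence. The result follows from \eqref{FK} and Lemma \ref{l:det}.
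\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fin}]
By \eqref{Kdelta} and Lemma \ref{l:sym}, $I+K_\delta(\tau)$ is, up to a compact operator, a diagonal element of $\Psi^0$. Its principal symbol is
\[
\mathsf m_{\delta,\tau}=1+\int_0^\tau e^{-i\delta t}\dot{\mathsf x}(t)\dd t=1+\frac{\dot{\mathsf x}(0)-e^{-i\delta\tau}\dot{\mathsf x}(\tau)}{i\delta}+O(\delta^{-2}).
\]
Let $\mu$ be the normalized Liouville measure on the first copy of $S^*\Omega$. Since $\mathsf x$ is real,
\[
\int\log|\mathsf m_{\delta,\tau}|\dd\mu=-h(\tau)\frac{\sin(\delta\tau)}{\delta}+O(\delta^{-2}),\qquad h(\tau)=\int(\mathsf r\mathsf k\mathsf x)(\tau)\dd\mu .
\]
If $\tau<T-d_0$, some geodesic lies in $\{b\ne0\}$ at time $\tau$ and meets $\{q_1+q_2>0\}$ during $[\tau,T)$. Along it, $\mathsf r(\tau)\mathsf k(\tau)>0$. Hence $h(\tau)>0$.

By Dirichlet's approximation theorem, there are $p_l\to\infty$ such that $e^{ip_l\tau}\to1$ for all $\tau\in\mathcal S$. Then $\sin((p_l-1/T)\tau)\to-\sin(\tau/T)<0$. Taking $\delta_*=p_l-1/T$ with $l$ large, we find $\gamma>0$ such that
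\[
\int\log|\mathsf m_{\pm\delta_*,\tau}|\dd\mu\ge\gamma\tau\qquad\text{for all }\tau\in\mathcal S.
\]
Let $\delta=\pm\delta_*$. By Egorov's theorem, $\Xi_{\delta,N}\Xi_{\delta,N}^*$ is a compact perturbation of a diagonal element of $\Psi^0$ with symbol $\mathsf a=\prod_{n<N}|\mathsf m_{\delta,\tau_n}|^2\circ\varphi_{t_n-t_N}$. The measure $\mu$ is invariant, so $\int\log\mathsf a\dd\mu\ge2\gamma t_N$. Hence $\mathsf a(\rho)\ge e^{2\gamma t_N}$ at some point $\rho$.

Let $\psi_k$ be the normalized coherent state at $\rho$ with semiclassical parameter $1/\omega_k$, placed in the first component \cite{Zw}. It satisfies $\|(\Lambda/\omega_k-1)\psi_k\|\to0$. For diagonal $E\in\Psi^0$, the number $\langle E\psi_k,\psi_k\rangle$ tends to the principal symbol of $E$ at $\rho$. Thus $(\psi_k)$ is concentrated and $\|\Xi^*_{\delta,N}\psi_k\|^2\to\mathsf a(\rho)$. Lemma \ref{l:det} concludes the proof.
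\end{proof}

\section{Poisson sampling times}\label{s:poi}

We now state the main result.

\begin{theorem}\label{th:main}
Assume (W) and (A3). There exist $\nu_0,\eps_0,M>0$, depending on the model and on $T$, such that the following holds for Poisson sampling of any rate $\nu\ge\nu_0$ and for every plant \eqref{family} with $|\eps|\le\eps_0$ and $\theta\ge0$.
\begin{itemize}
\item[(i)] For every $y_0\in Y$, we have $\sup_n\E\|y_{RH}(t_n)\|^2\le M\|y_0\|^2$ and $\E\|y_{RH}(t_n)\|^2\to0$. Almost surely, $y_{RH}(t)\to0$ in $Y$ as $t\to\infty$.
\item[(ii)] For every $y_0\in Y^1$,
\begin{equation}\label{main}
\E\int_0^\infty\|y_{RH}\|^2+\|u_{RH}\|^2\dd t\le M\Big(\|y_0\|^2+\frac{\eps^2}{\nu^2}\|y_0\|_1^2\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The theorem is uniform in $\theta$, so it covers the plants of Definition \ref{d:frag} as soon as $|\eps|\le\eps_0$. The bound in (i) is exactly the one that fails for a fragile schedule. The controller uses no information on $\eps$ or $\theta$.
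\end{remark}

Let $\tau$ be exponentially distributed with mean $1/\nu$. For a bounded operator $E$, we write
\[
E_t=e^{-A't}Ee^{A't},\qquad \partial E=EA'-A'E,\qquad \bar K=\nu\,\E K(\tau).
\]
If $\partial E$ is bounded, an integration by parts gives
\begin{equation}\label{dynkin}
\nu(\E E_\tau-E)=\E(\partial E)_\tau .
\end{equation}
For self-adjoint $W$, the mean variation of $\langle Wy,y\rangle$ over one step is described by $\cG W=\nu(\E\,\Phi(\tau)^*W\Phi(\tau)-W)$. By \eqref{Phi},
\begin{equation}\label{gen}
\cG W=\nu(\E W_\tau-W)+2\nu\re\E\big[W_\tau K(\tau)\big]+\nu\,\E\big[K(\tau)^*W_\tau K(\tau)\big].
\end{equation}

\subsection{Weighted estimates}

Let $\nu\ge1$, $\ell=\sqrt\nu$, and $\eta=|\eps|+1/\ell$. We introduce the following functions of $A$:
\[
Z=\nu(\nu+D)^{-1},\quad Z_1=\nu(\nu+2A+D)^{-1},\quad z=|Z|=\Big(1+\frac{f(\Lambda)^2}{\nu^2}\Big)^{-1/2},\quad \chi=\Lambda(\ell+\Lambda)^{-1}.
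\]
The weight $z^2$ is the second factor in \eqref{heur}. Since $|f(\omega)|\le|\omega|/2$, we have
\begin{equation}\label{weights}
|Z_1|\le z,\qquad I-\chi\le z,\qquad \Lambda^{-1}\chi\le z/\ell,\qquad \Lambda^{-1}\le2z .
\end{equation}
In this section, membership in $\cO^m$ is understood with bounds that are uniform in $\eps$, $\theta$, and $\nu$.

\begin{lemma}\label{l:w}
\begin{itemize}
\item[(a)] If $E\in\cO^0$, then $\|zEy\|\le M\|zy\|$.
\item[(b)] If $E\in\cO^{-1}$, then $\|\chi Ey\|+\|E\chi y\|\le M\ell^{-1}\|zy\|$.
\item[(c)] If $E$ and $[A,E]$ are bounded on $Y^s$, then $\|[D,E]\|\le|\eps|\,\|[A,E]\|$ on $Y^s$.
\item[(d)] If $E\in\Psi^0$, then $[j,E]\in\cO^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $y=y_1+\theta\Lambda y_1$ with $y_1=(1+\theta\Lambda)^{-1}y$. Since $|f(\Lambda)|\le|\eps|\Lambda$ and $\theta|f(\Lambda)|\le|\eps|$,
\[
\|f(\Lambda)E^*y\|\le|\eps|\big(\|\Lambda E^*y_1\|+\|E^*\Lambda y_1\|\big)\le M\|f(\Lambda)y\| .
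\]
Hence $z^{-1}E^*z$ is bounded, and the claim follows by duality.

(b) The operators $\Lambda E$ and $E\Lambda$ lie in $\cO^0$. Apply \eqref{weights} and (a).

(c) The function $(1+\theta|\omega|)^{-2}$ is the Fourier transform of a probability measure $m$. This is clear for $\theta=0$. For $\theta>0$, the function is even, equals $1$ at the origin, is convex on $(0,\infty)$, and vanishes at infinity, so P\'olya's criterion \cite{Fel} applies. Since $f'(\omega)=\eps(1+\theta|\omega|)^{-2}$, we have $D=\eps\int t^{-1}(e^{At}-I)\dd m(t)$ on the domain of $A$. It remains to use $\|[e^{At},E]\|\le|t|\,\|[A,E]\|$.

(d) We have $[j,E]=-\frac{\eps\theta}2(1+\eps+\theta\Lambda)^{-1}[\Lambda,E](1+\eps+\theta\Lambda)^{-1}$, and $[\Lambda,E]\in\Psi^0$.
\end{proof}

We call an operator $E$ \emph{negligible} if $|\langle Ey,y'\rangle|\le M\eta\|zy\|\|zy'\|$ for all $y,y'$. We write $E\simeq E'$ if $E-E'$ is negligible. Negligible operators are stable under adjoints and under multiplication by uniformly bounded functions of $A$, and hence under $E\mapsto\E E_\tau$. By Lemma \ref{l:w}(a), $\eta z^2E$ is negligible whenever $E\in\cO^0$.

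\begin{lemma}\label{l:K}
We have
\begin{equation}\label{Kest}
\|K(t)y\|\le M(t+\nu^{-1})\|zy\|,\qquad\qquad \bar K\simeq\big(ZF_0(0)+Z_1F_1(0)\big)J .
\end{equation}
In particular, the last term of \eqref{gen} is negligible when $\|W\|\le M$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:F},
\[
K(t)=\int_0^{\min(t,T)}\big(e^{-Ds}F_0(s)+e^{-(2A+D)s}F_1(s)\big)\dd s\ J .
\]
The operator $D(2A+D)^{-1}$ is bounded, so one integration by parts shows that $DK(t)\in\cO^0$. Thus $Z^{-1}K(t)=(I+D/\nu)K(t)$ is of size $t+\nu^{-1}$ in $\cO^0$. Lemma \ref{l:w}(a) gives the first estimate.

The operator $\bar K$ is given by the same integral over $[0,T]$, with the weight $\nu e^{-\nu s}$. Two integrations by parts give
\[
\int_0^T\nu e^{-(\nu+D)s}F_0(s)\dd s=ZF_0(0)-Ze^{-(\nu+D)T}F_0(T)+\nu^{-1}Z^2E,\qquad E\in\cO^0 .
\]
After multiplication by $J$, the last term is negligible. So is the middle one, because $F_0(T)\in\cO^{-1}$, $\Lambda^{-1}\le2z$, and $e^{-\nu T}\le M\eta$. The term containing $F_1$ is treated in the same way, with $Z_1$ in place of $Z$.
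\end{proof}

\subsection{A Lyapunov operator}

\begin{proposition}\label{p:lyap}
Let $F$ be any function with the properties listed in Lemma \ref{l:F}, extended by zero after $T$. Suppose that $A+F(0)$ is exponentially stable, and define $\Phi$ by \eqref{J} and \eqref{Phi}. If $\eta$ is small enough, there is a self-adjoint operator $W$ such that
\[
c_0I\le W\le MI,\qquad \cG W\le-c_0z^2 .
\]
\end{proposition}

\begin{proof}
As in hypocoercivity arguments \cite{Vil}, we correct an energy whose dissipation is degenerate.

\emph{Step 1: the high-frequency energy.}
The operator $\chi$ commutes with $A'$. By \eqref{gen}, \eqref{Kest}, and Lemma \ref{l:w}(b),
\[
\cG\chi^2\simeq2\re(\chi^2\bar K)\simeq-2\re\big(\chi^2(Z+Z_1\sigma)GJ\big).
\]
We insert \eqref{J} and separate the diagonal and off-diagonal terms. Set
\[
G_0=\re\big(G(I-j)\big),\qquad G_1=\sigma\re(Gj)\,\sigma,\qquad L=\chi^2\big(ZGj\sigma+Z_1\sigma G(I-j)\big).
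\]
The operators $G_0$ and $G_1$ are diagonal and self-adjoint, their commutators with $A$ and $\Lambda$ are bounded, and $\|G_0-G\|+\|G_1\|\le M|\eps|$. By Lemma \ref{l:w}(d), they differ from $G(I-j)$ and $\sigma Gj\sigma$ by elements of $\cO^{-1}$. Moreover, $[\chi,G_i]=\ell^{-1}(I-\chi)[\Lambda,G_i](I-\chi)$ is negligible, by \eqref{weights}. Therefore
\[
\cG\chi^2\simeq-2\chi\re(ZG_0+Z_1G_1)\chi-2\re L .
\]
We have $Z^{-1}=I+D/\nu$ and $(Z^*)^{-1}=I-D/\nu$. This gives the key identity
\begin{equation}\label{key}
2\re(ZG_0)=Z\big(2G_0+\nu^{-1}[D,G_0]\big)Z^* .
\end{equation}
By Lemma \ref{l:w}(c), it follows that $\re(ZG_0)\simeq ZGZ^*$. The same identity, with $2A+D$ in place of $D$, gives $\re(Z_1G_1)\simeq0$. Hence
\begin{equation}\label{step1}
\cG\chi^2\simeq-2\chi ZGZ^*\chi-2\re L .
\end{equation}

\emph{Step 2: removal of the off-diagonal term.}
The operator $L$ is not negligible, but it oscillates under the flow of the plant. For diagonal $E$ we have $A'\sigma E+\sigma EA'=-\sigma[A',E]$. Lemma \ref{l:w}(c) then shows that
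\[
A'L+LA'=\chi^2(ZE'+Z_1E''),\qquad E',E''\in\cO^0 .
\]
Let $V=-\frac12A'^{-1}L$. Since $|A'^{-1}|\chi\le2z/\ell$, we obtain
\[
\partial V=L-\tfrac12A'^{-1}(A'L+LA')\simeq L .
\]
Set $W_1=2\re(V-L/\nu)$. By \eqref{dynkin},
\[
\nu\big(\E(W_1)_\tau-W_1\big)=2\re\big(\E(\partial V-L)_\tau+L\big)\simeq2\re L .
\]
The operators $L$ and $\ell V$ are of the form $zE$ with $E\in\cO^0$. Lemma \ref{l:w}(a) thus gives $\|W_1y\|\le M\eta\|zy\|$. By \eqref{Kest}, the last two terms of \eqref{gen} are negligible for $W_1$. Combining this with \eqref{step1}, we find
\begin{equation}\label{step2}
\cG(\chi^2+W_1)\simeq-2\chi ZGZ^*\chi .
\end{equation}

\emph{Step 3: use of nominal stability.}
Let $G_T=-F(0)=-F_0(0)-F_1(0)$, so that $G_T-(I+\sigma)G\in\cO^{-1}$. Let
\[
\Gamma=\int_0^\infty e^{(A-G_T)^*t}e^{(A-G_T)t}\dd t .
\]
This operator is bounded. It is coercive, since $A-G_T$ generates a group. The Lyapunov equation reads $\Gamma A-A\Gamma=-I+2\re(\Gamma G_T)$. By Lemma \ref{l:w}(c),
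\[
\partial\Gamma=-I+2\re(\Gamma G_T)+O(\eps),\qquad\|\Gamma_t-\Gamma\|\le Mt .
\]
Let $W_2=Z\Gamma Z^*$ and $v=Z^*y$, so that $\|v\|=\|zy\|$. We apply \eqref{dynkin}, \eqref{gen}, and \eqref{Kest}. We replace $\Gamma_\tau$ by $\Gamma$, and we replace $J$ by $I$ using Lemma \ref{l:w}(a). This gives
\begin{equation}\label{step3a}
\langle\cG W_2\,y,y\rangle\le-\|v\|^2+2\re\langle\mathcal Ny,\Gamma v\rangle+M\eta\|v\|^2,
\end{equation}
where
\[
\mathcal N=\E(G_T)_\tau\,Z^*+Z^*\big(ZF_0(0)+Z_1F_1(0)\big).
\]
We estimate $\mathcal N$ separately on $(I-\chi)y$ and on $\chi y$.

Let $v_0=(I-\chi)v$. We have $\|v_0\|_1\le\ell\|v\|$ and $(I-\chi)y=v_0-Dv_0/\nu$. As operators from $Y^1$ to $Y$, the differences $Z-I$, $Z^*-I$, $Z_1-I$ are $O(1/\nu)$, and $e^{\pm A't}-I$ is $O(t)$. The operators $F_0(0)$ and $F_1(0)$ are bounded on $Y^1$. Since $G_T+F_0(0)+F_1(0)=0$, we obtain
\[
\|\mathcal N(I-\chi)y\|\le M\nu^{-1}\|v_0\|_1\le M\eta\|v\| .
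\]

For the other part, Lemma \ref{l:w}(b) gives
\[
\|\mathcal N\chi y\|\le2\,\E\|Ge^{A'\tau}\chi v\|+2\|Z^*G\chi y\|+M\eta\|v\| .
\]
By Lemma \ref{l:w}(c), $\|[e^{A't},G]\|\le Mt$. Moreover, $[Z^*,G]=\nu^{-1}Z^*[D,G]Z^*$. Hence $\|\mathcal N\chi y\|\le4\|G\chi v\|+M\eta\|v\|$.

Since $G\ge0$, we have $\|G\chi v\|^2\le\|G\|\langle G\chi v,\chi v\rangle$. By \eqref{step3a} and Young's inequality, there is a constant $M_1>0$ such that
\begin{equation}\label{step3}
\langle\cG W_2\,y,y\rangle\le-\tfrac12\|v\|^2+M_1\langle G\chi v,\chi v\rangle+M\eta\|v\|^2 .
\end{equation}

\emph{Step 4: conclusion.}
Let $W=\chi^2+W_1+(2/M_1)W_2$. By \eqref{step2} and \eqref{step3}, $\cG W\le(-1/M_1+M\eta)z^2$. By \eqref{weights}, $W_2\ge c_0z^2\ge c_0(I-\chi)^2$. We also have $\chi^2+(I-\chi)^2\ge\frac12$ and $\|W_1\|\le M\eta$. All the claims follow for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
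Since $A+F(0)=A_T$, Proposition \ref{p:lyap} provides an operator $W$. It also applies to $\Lambda F\Lambda^{-1}$. Indeed, $\Lambda G\Lambda^{-1}-G\in\cO^{-1}$, and $A_T$ is exponentially stable on its domain $Y^1$. This provides a second operator $W'$, associated with $\Lambda\Phi\Lambda^{-1}$.

Let $y_n=y_{RH}(t_n)$, and let $\E_n$ denote expectation given $\tau_0,\dots,\tau_{n-1}$. Then
\begin{align}
\E_n\langle Wy_{n+1},y_{n+1}\rangle&\le\langle Wy_n,y_n\rangle-c_0\nu^{-1}\|zy_n\|^2,\label{sup0}\\
\E_n\langle W'\Lambda y_{n+1},\Lambda y_{n+1}\rangle&\le\langle W'\Lambda y_n,\Lambda y_n\rangle-c_0\nu^{-1}\|z\Lambda y_n\|^2,\label{sup1}
\end{align}
where the second inequality requires $y_0\in Y^1$. We multiply it by $\eps^2/\nu^2$, add it to the first, and use $z^2(1+\eps^2\Lambda^2/\nu^2)\ge I$. Summing over $n$ yields
\begin{equation}\label{sum}
\frac1\nu\sum_{n\ge0}\E\|y_n\|^2\le M\Big(\|y_0\|^2+\frac{\eps^2}{\nu^2}\|y_0\|_1^2\Big).
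\end{equation}
On $(t_n,t_{n+1})$ we have $\|y_{RH}\|+\|u_{RH}\|\le M\|y_n\|$, and $\tau_n$ is independent of $y_n$. This proves (ii).

The uniform bound in (i) follows from \eqref{sup0}. Together with \eqref{sum} and the density of $Y^1$, it shows that $\E\|y_n\|^2\to0$ for every $y_0\in Y$. The nonnegative supermartingale $\langle Wy_n,y_n\rangle$ converges almost surely, and its limit is zero by Fatou's lemma.
\end{proof}

\section{Error estimate for the RHC algorithm}\label{s:err}

In this section, we assume (W), and that $(A,B)$ is stabilizable and $(A,C)$ is detectable. We fix $\lambda>0$ such that $\|e^{A_\pi t}\|\le Me^{-\lambda t}$. The infinite-horizon solution for the model is $\bar y(t)=e^{A_\pi t}y_0$, $\bar u=-B^*\Pi\bar y$. Here $M$ is independent of $T$, while $M_T$ and $c_T>0$ may depend on $T$.

\begin{theorem}\label{th:err}
There exist $T_0,M>0$ with the following property. For every $T\ge T_0$, Assumption (A3) holds, and there exist $\nu_0,\eps_0,M_T>0$ such that estimate \eqref{intro:est} holds for Poisson sampling of any rate $\nu\ge\nu_0$, for every plant \eqref{family} with $|\eps|\le\eps_0$ and $\theta\ge0$, and for every $y_0\in Y^1$.
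\end{theorem}

\begin{proof}
\emph{Step 1: convergence of the Riccati operators.}
We have
\begin{equation}\label{ricc}
\|\Pi-\Pi_T\|\le Me^{-2\lambda T},\qquad T\ge0 .
\end{equation}
The argument is the decoupling of \cite{PZ,BP}, which we recall. Let $(y,p)$ solve the optimality system. The function $r=p-\Pi y$ solves $-\dot r=A_\pi^*r$, so that $(\Pi-\Pi_T)y_0=e^{A_\pi^*T}\Pi y(T)$. Detectability and $0\le\Pi_T\le\Pi$ give $\|y(T)\|\le M\|y_0\|$. Hence $\|\Pi-\Pi_T\|\le Me^{-\lambda T}$. Gronwall's lemma, applied to $\dot y=A_\pi y+BB^*(\Pi-\Pi_{T-t})y$, then gives $\|y(T)\|\le Me^{-\lambda T}\|y_0\|$. This proves \eqref{ricc}, and (A3) follows for large $T$.

\emph{Step 2: the exact model.}
Let $(y^0,u^0)$ be generated by Algorithm \ref{algo} with $\eps=0$ and the same clock. Let $y_n^0=y^0(t_n)$. Then $u^0=-B^*\Pi y^0+\xi$, where
\[
\xi(t_n+s)=B^*\big(\Pi-\Pi_{\max(T-s,0)}\big)y^0(t_n+s),\qquad0<s<\tau_n .
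\]
Since $A_\pi$ is exponentially stable, we have, for every realization and every $N$,
\begin{equation}\label{nom1}
\|y^0-\bar y\|_{L^2(0,t_N)}+\|u^0-\bar u\|_{L^2(0,t_N)}\le M\|\xi\|_{L^2(0,t_N)} .
\end{equation}
By \eqref{ricc}, $\|\xi(t_n+s)\|\le Me^{-2\lambda T}e^{2\lambda s}\|y^0(t_n+s)\|$. Moreover, $\|y^0(t_n+s)\|$ lies between $e^{-Ms}\|y^0_n\|$ and $e^{Ms}\|y^0_n\|$. We integrate these bounds against $\mathbb P(\tau_n>s)=e^{-\nu s}$ and sum over $n$. For large $\nu$, this gives
\[
\E\|\xi\|^2_{L^2(0,t_N)}\le Me^{-4\lambda T}\,\E\|y^0\|^2_{L^2(0,t_N)}<\infty .
\]
We insert this in \eqref{nom1} and write $y^0=\bar y+(y^0-\bar y)$. For $T\ge T_0$, the contribution of $y^0-\bar y$ is absorbed in the left-hand side. Letting $N\to\infty$, we obtain \eqref{intro:est} for $\eps=0$.

\emph{Step 3: the model error.}
Let $\Phi^0$ be the map \eqref{Phi} for $\eps=0$. The operators $F(t)$ are bounded on $Y^1$, and $\|(e^{Dt}-I)y\|\le|\eps t|\,\|y\|_1$. Hence
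\begin{equation}\label{pert}
\|(\Phi(t)-\Phi^0(t))y\|\le M_T|\eps|\,t\,\|y\|_1,\qquad\|(\Phi(t)-\Phi^0(t))y\|_1\le M_T\|y\|_1 .
\end{equation}
For $\eps=0$ we have $z=I$, so \eqref{sup1} gives $\E\|y_k^0\|_1^2\le M_T(1-c_T/\nu)^k\|y_0\|_1^2$. The vectors $g_k=(\Phi(\tau_k)-\Phi^0(\tau_k))y^0_k$ therefore satisfy
\[
\E\Big(\|g_k\|^2+\frac{\eps^2}{\nu^2}\|g_k\|_1^2\Big)\le M_T\frac{\eps^2}{\nu^2}\Big(1-\frac{c_T}\nu\Big)^k\|y_0\|_1^2 .
\]
We have $y_n-y_n^0=\sum_{k<n}\Phi(\tau_{n-1})\cdots\Phi(\tau_{k+1})g_k$, and $g_k$ is independent of the later steps. We apply \eqref{sum} with initial state $g_k$, and then Minkowski's inequality:
\[
\Big(\frac1\nu\sum_n\E\|y_n-y_n^0\|^2\Big)^{1/2}\le M_T\frac{|\eps|}\nu\sum_{k\ge0}\Big(1-\frac{c_T}\nu\Big)^{k/2}\|y_0\|_1\le M_T|\eps|\,\|y_0\|_1 .
\]
Finally, on $(t_n,t_{n+1})$, estimate \eqref{pert} and $\|J-I\|\le2|\eps|$ give
\[
\|y_{RH}-y^0\|+\|u_{RH}-u^0\|\le M_T\big(\|y_n-y_n^0\|+|\eps|(1+\tau_n)\|y_n^0\|_1\big).
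\]
We square, integrate, and sum over $n$. The distance between $(y_{RH},u_{RH})$ and $(y^0,u^0)$, in the norm of \eqref{intro:est}, is thus at most $M_T|\eps|\,\|y_0\|_1$. Together with Step 2, this proves the theorem.
\end{proof}

\section{Space-dependent wave speeds}\label{s:var}

We now let the plant have different eigenfunctions from the model. We consider
\begin{equation}\label{plantc}
(\partial_t+a)^2w-\operatorname{div}(c^2\nabla w)+w=bu,
\end{equation}
where $a>0$ is a constant and $c$ is a smooth real function. The controller is unchanged and measures $(w,\partial_tw)$. With $\Lambda'=(1-\operatorname{div}c^2\nabla)^{1/2}$, the state is $y=2^{-1/2}(\partial_tw+aw\pm i\Lambda'w)$. It solves $\dot y=(A'-a)y+Bu$, where $A'=\operatorname{diag}(i\Lambda',-i\Lambda')$.

\begin{theorem}\label{th:var}
Assume (W) and (A3). There exists $a_0>0$ such that for every $a\in(0,a_0]$, there are $\nu_0,\eps_0,c_0,M>0$ with the following property. For Poisson sampling of any rate $\nu\ge\nu_0$, and for every plant \eqref{plantc} with $\|c-1\|_{C^1}\le\eps_0$,
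\[
\E\|y_{RH}(t_n)\|^2\le M(1-c_0/\nu)^n\|y_0\|^2,\qquad n\ge0,\quad y_0\in Y .
\]
\end{theorem}

\begin{remark}
A weak damping does not rescue periodic sampling, even for constant $c=1+\eps$. In the proofs of Lemma \ref{l:det} and Theorem \ref{th:per}, the damping replaces $i\delta$ by $i\delta-a$. This multiplies each step by $e^{-a\tau}$ and changes $K_\delta(\tau)$ by $O(\tau^2)$. It also adds a fixed compact term to $J$, which has no effect on concentrated sequences. For small periods, property (ii) of Definition \ref{d:frag} therefore holds with any rate smaller than $\kappa\lambda_T-a$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:var}]
Let $\eps=\|c-1\|_{C^1}$. In this proof, $a$ is fixed, and $o(1)$ denotes operators whose norm tends to zero as $\eps+1/\nu\to0$, uniformly in $c$. We define $\Phi$, $K$, and $\cG$ with the skew-adjoint operator $A'$, and we restore the damping in the last step.

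\emph{Step 1: reduction.}
The operator $\Lambda'^2-\Lambda^2$ has norm $O(\eps)$ from $H^2$ to $L^2$ and from $H^1$ to $H^{-1}$, hence from $H^{3/2}$ to $H^{-1/2}$. By interpolation, $\|\Lambda'^{1/2}\cdot\|$ is uniformly equivalent to the $H^{1/2}$ norm. From the identity $\Lambda'-\Lambda=\int_0^\infty e^{-t\Lambda'}(\Lambda'^2-\Lambda^2)e^{-t\Lambda}\dd t$, we deduce that
\[
|\langle(\Lambda'-\Lambda)v,v'\rangle|\le M\eps\int_0^\infty\|\Lambda^{3/2}e^{-t\Lambda}v\|\,\|\Lambda'^{1/2}e^{-t\Lambda'}v'\|\dd t\le M\eps\|\Lambda v\|\,\|v'\| .
\]
By duality and Duhamel's formula, it follows that
\begin{equation}\label{rel}
\|(A'-A)A^{-1}\|+\|A^{-1}(A'-A)\|\le M\eps,\qquad\|A^{-1}(e^{A't}-e^{At})\|\le M\eps t .
\end{equation}
It also follows that $J=J_0+O(\eps)$, where $J_0$ corresponds to $c=1$ and equals $I$ plus $a$ times a fixed element of $\cO^{-1}$. Let $G_T=BB^*\Pi_TJ_0$. We choose $a_0$ so that $A-G_T$ is exponentially stable for $a\le a_0$.

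By Lemma \ref{l:F}, $G_T-(I+\sigma)G$ is compact. Let $V=\frac12(I-\Theta)A^{-1}\sigma G$, where $\Theta$ is a finite-rank spectral projection of $\Lambda$, chosen so that $\|V\|\le\frac18$. Then $V\in\cO^{-1}$. Since $A\sigma G+\sigma GA$ is bounded,
\begin{equation}\label{dec}
G_T=G+(AV-VA)+L_0,\qquad L_0\text{ compact}.
\end{equation}

Define $\cM(E)=\E\,e^{-A'\tau}Ee^{A\tau}$. By Lemma \ref{l:sym}, $[A,\Pi_TJ_0]$ is bounded, so $e^{At}F(t)J=-G_Te^{At}+O(t+\eps)$. Thus $\bar K=-\cM(G_T)+o(1)$ and $\|K(t)\|\le Mt$. If $\|W\|+\|\partial W\|\le M$, relation \eqref{gen} becomes
\begin{equation}\label{gen2}
\cG W=\nu(\E W_\tau-W)-2\re\big(W\cM(G_T)\big)+o(1).
\end{equation}
We also have $\|(e^{\pm A't}-I)y\|\le Mt\|Ay\|$. Hence, for every fixed compact operator $E$,
\begin{equation}\label{comp}
\cM(E)=E+o(1),\qquad\E E_\tau=E+o(1),\qquad E\cM(G_T)=EG_T+o(1).
\end{equation}
By \eqref{gen2}, $\cG I=-2\re\cM(G_T)+o(1)$. We treat the three terms of \eqref{dec} in turn.

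\emph{Step 2: the nonnegative term.}
Let $Z=\cM(I)$. An integration by parts gives $A'Z-ZA=\nu(I-Z)$. Since $[A,G]$ is bounded, $\cM(G)=ZG+o(1)$. For $E=\nu^{-1}ZGZ^*$, we obtain the following analogue of \eqref{key}:
\[
\partial E=2ZGZ^*-2\re(ZG)-\nu^{-1}Z[A,G]Z^* .
\]
Let $W_1=-E+\nu^{-1}\partial E$. Then $\|W_1\|\le M/\nu$, and \eqref{dynkin} and \eqref{gen} give $\cG W_1=-\partial E+o(1)$. Therefore
\[
-2\re\cM(G)+\cG W_1=-2ZGZ^*+o(1).
\]

\emph{Step 3: the commutator.}
By \eqref{rel} and an integration by parts,
\[
\cM(AV-VA)=\cM(A'V-VA)+o(1)=\nu\big(V-\cM(V)\big)+o(1)=\nu(V-\E V_\tau)+o(1).
\]
Let $W_2=-2\re V$. By \eqref{gen2} and \eqref{comp},
\[
-2\re\cM(AV-VA)+\cG W_2=-2\re(W_2G_T)+o(1).
\]
Since $G\ge0$, we have proved that $\cG(I+W_1+W_2)\le L_1+o(1)$, where $L_1=-2\re(L_0+W_2G_T)$ is a fixed compact operator.

\emph{Step 4: the compact term.}
The operator $\Gamma=\int_0^\infty e^{(A-G_T)^*t}|L_1|e^{(A-G_T)t}\dd t$ is compact and nonnegative. It satisfies $\Gamma A-A\Gamma=-|L_1|+2\re(\Gamma G_T)$. Let $W_3=\Theta'\Gamma\Theta'$, where $\Theta'$ is a finite-rank spectral projection of $\Lambda$. By compactness, we can fix $\Theta'$ so large that
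\[
W_3A-AW_3-2\re(W_3G_T)\le-|L_1|+\tfrac a8I .
\]
By \eqref{dynkin}, \eqref{rel}, \eqref{gen2}, and \eqref{comp}, the left-hand side equals $\cG W_3+o(1)$. For small $\eps+1/\nu$, the operator $W=I+W_1+W_2+W_3$ thus satisfies
\[
\tfrac12I\le W\le MI,\qquad\cG W\le\tfrac a4I .
\]

\emph{Step 5: the damping.}
The step of the damped plant is $\Phi_a(t)=\Phi(t)-at\,e^{A't}+O(t^2)$, and both steps are uniformly bounded. Hence $\Phi_a^*W\Phi_a=\Phi^*W\Phi-2at\,W_t+O(t^2)$. For large $\nu$, we deduce that
\[
\nu\big(\E\,\Phi_a(\tau)^*W\Phi_a(\tau)-W\big)\le\Big(\frac a4-a+\frac M\nu\Big)I\le-\frac a2I\le-c_0W .
\]
The theorem follows by iteration.
\end{proof}

\section{An explicit example}\label{s:ex}

Let $A$ satisfy (A1), and let $B=C=Q=J=I$. Then $\Pi_T=I$, $\lambda_T=1$, and $F(t)=-e^{-t}I$. The optimal control does not depend on the horizon, so we may take $T=\infty$. For the plants \eqref{family}, $\Phi(\tau)$ is diagonal in the eigenbasis of $H$. Up to a phase, it multiplies the mode of frequency $\omega$ by $m(\tau,f(\omega))$, where
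\[
m(\tau,\delta)=1-\int_0^\tau e^{-(1+i\delta)t}\dd t,\qquad|m(\tau,\delta)|^2=\frac{\delta^2+e^{-2\tau}-2\delta e^{-\tau}\sin(\delta\tau)}{1+\delta^2}.
\]

Consider first periodic sampling. The first formula gives $\sup_\delta|m(\tau,\delta)|=1+\kappa\tau+O(\tau^2)$. The constant $\kappa$ in Theorem \ref{th:per} is therefore optimal. For every $\tau>0$, the second formula shows that $|m(\tau,\delta)|>1$ when $|\delta|$ lies in some open interval. By (A1), the ratio of consecutive positive eigenvalues of $H$ tends to $1$. Hence, for $\theta=0$ and every sufficiently small $\eps\ne0$, the operator $\Phi(\tau)$ has an eigenvalue outside the unit disc.

For Poisson sampling, a direct integration gives
\[
1-\E|m(\tau,\delta)|^2=\frac2{1+\delta^2}\Big(\frac1{\nu+2}+\frac{\nu\delta^2}{(\nu+1)^2+\delta^2}\Big)>0 .
\]
Every mode is damped in mean square. For large $\delta=\eps\omega$, the right-hand side is equivalent to $2\nu/\delta^2$. For a unit eigenvector, the left-hand side of \eqref{sum} is then equivalent to $\eps^2\omega^2/(2\nu^2)$. This matches the second term in \eqref{main}, including the additional derivative.

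\section*{Conclusion}

For conservative systems, exponential accuracy of RHC on the model does not imply robustness. With fast periodic sampling, arbitrarily small frequency errors turn a fixed fraction of the designed damping into growth, even if the terminal cost is the exact value function. For waves on a closed manifold, a fast Poisson clock removes this instability and keeps the rate $e^{-2\lambda T}$ known from the parabolic case.

Several questions remain open. The positive results do not cover domains with boundary or boundary controls. We have not shown that $\nu_0$, $\eps_0$, and $M_T$ can be chosen independently of $T$. For space-dependent speeds, we do not know whether the damping in Theorem \ref{th:var} can be dropped.

\end{document}
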